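\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\minimize}{minimize}

\title{Evaluating a smooth exact penalty function in linear time\\
for generic mesh problems with distributed controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fletcher's smooth exact penalty function turns an equality-constrained problem into an unconstrained one in the same $n$ variables, but every evaluation solves a least-squares problem with the constraint Jacobian. On two- and three-dimensional meshes, nested dissection does this in $O(n^{3/2})$ and $O(n^2)$ operations. We show that exactness can be much cheaper. Suppose that the sparsity pattern has bounded degree and the separators of a mesh, and that any $k$ constraints involve at least $(1+\gamma)k$ variables for a fixed $\gamma>0$, as in distributed control. We prove that the pattern contains a block triangular basis with blocks of bounded size. The basis gives a $C^\infty$ penalty function that is exact for almost every pattern-preserving affine perturbation of the problem. Its value, gradient and Hessian products cost $O(n)$ operations when the problem functions do. On meshes of polynomial growth the penalty is also a sum of local terms. For analytic constraints on a uniform grid that satisfy a coprimality condition at one point, the Jacobian need not be perturbed, and the cost is $O(n)$ in two dimensions and $O(n\log n)$ in three. All bounds concern one evaluation in exact arithmetic, not the number of iterations of an optimization method.
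\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the cost of smooth exact penalization for large sparse problems
\begin{equation}
\label{eq:np}\tag{NP}
 \minimize_{x\in\R^n}\ f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
with $m\le n$ constraints. Write $g=\nabla f$, and let $A=\nabla c$ be the $n$-by-$m$ matrix of constraint gradients. The penalty function of \citet{Fl70} can be written as
\begin{equation}
\label{eq:fletcher}
 f(x)-g(x)^Tv(x)+\sigma\norm{v(x)}^2,
\end{equation}
where $v(x)$ is the least-norm solution of $A(x)^Tv=c(x)$. The expense of computing $v$ has been the standard objection to this function. \citet{EFOS20} answered that the expense is no greater than that of an iteration of sequential quadratic programming, and they solved PDE-constrained problems using preconditioned Krylov methods for $v$. Three difficulties remain. Exact evaluation needs a global factorization. Iterative evaluation returns noisy values, at a cost that depends on a preconditioner. Finally, the Hessian of \eqref{eq:fletcher} is dense even if the problem is sparse.

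We ask whether these difficulties belong to smooth exact penalization or only to Fletcher's choice of $v$. Exactness does not need the least-norm solution, and an underdetermined sparse system can be far easier to solve than a square one. Our results are as follows. They assume a sparsity pattern of bounded degree and problem functions that cost $O(n)$ operations.

\begin{enumerate}
\item \emph{Linear cost} (Theorem~\ref{thm:main}). Suppose that the pattern has small separators and that any $k$ constraints involve at least $(1+\gamma)k$ variables. There is a smooth penalty function in $x$ alone whose value, gradient and Hessian products cost $O(n)$, whatever the condition number of $A$. It is exact for almost every pattern-preserving affine perturbation of $f$ and $c$.

\item \emph{Locality} (Theorems~\ref{thm:main} and~\ref{thm:necessary}). Suppose, in place of separators, that for some fixed $\ell$ the balls of radius $2\ell$ contain fewer than $(1+\gamma)^\ell$ constraints. Then the same conclusions hold and the penalty is a sum of local terms, so a local objective gives a sparse Hessian. If the bound is relaxed to $3(1+\gamma)^\ell$, there are patterns that admit no local exact penalty function.

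\item \emph{Unperturbed Jacobians} (Theorem~\ref{thm:grid}). For analytic constraints on a uniform grid, a coprimality condition on the stencils at one point gives cost $O(n)$ in two dimensions and $O(n\log n)$ in three, after a one-time choice of pivots. Exactness holds for almost every linear term in $f$ and right-hand side in $c$. The condition is met by both two-dimensional PDE constraints of \citet{EFOS20}.
\end{enumerate}

The same construction corrects a fixed number of steps of a stationary iteration so that the resulting penalty function is exact, however inaccurate those steps are (Proposition~\ref{prop:inexact}).

\subsection{Related work}

Recent analyses of Fletcher's function give iteration bounds \citep{GEB24} and stochastic variants \citep{CSWX26}. The constraint-dissolving functions of \citet{XLT24} remove $\nabla f$ from the penalty, but for general constraints they still use a least-norm correction. Formulas without a solve are known for special feasible sets such as generalized Stiefel manifolds \citep{JXL26}. Exact augmented Lagrangians \citep{DG79,ZA14} are sparse and need no solve, but they add the $m$ multipliers to the variables. For functions of $x$ alone and general constraints on meshes, the best exact evaluation that we know of is by nested dissection \citep{Ge73,LRT79}. Fast matrix multiplication lowers its exponents to $\omega/2$ and $2\omega/3$, where $\omega$ is the exponent of matrix multiplication \citep{AY13}.

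The freedom to replace the pseudoinverse by another one-sided inverse is classical; see \citet[\S4.3]{Be82} and \citet{Ga82}. Theorems~\ref{thm:threshold} and~\ref{thm:quadratic} adapt the arguments of \citet{Fl70} and \citet{EFOS20} to that setting. Our contribution is the existence of inverses that are cheap.

This question is close to the sparse null-space problem \citep{CP86,GH87}. \citet{SV93} use separators to obtain fundamental cycle bases of size $O(n^{3/2})$ for planar networks and $O(n\log n)$ for grids. The closest work is that of \citet{PCP06}, whose matching and partitioning heuristics find bases with sparse inverses for many practical matrices. Lemma~\ref{lem:growth} gives conditions that guarantee such a basis. In one dimension, controllability is known to yield banded eliminations \citep{JKC12}.

Two ideas from other fields guided the proofs. \citet[\S2.3.8]{Gr86} showed that generic underdetermined linear differential operators have right inverses that are differential operators; see \citet{LFD09} for a related result on convolutions. The count in Lemma~\ref{lem:separator} resembles the one used to bound the distance of geometrically local codes \citep{BPT10}.

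\subsection{Outline}

Section~\ref{sec:penalty} defines the penalty function and section~\ref{sec:properties} establishes its exactness. Sections~\ref{sec:mesh} and~\ref{sec:grid} construct the fast evaluations, first on general meshes and then on uniform grids. Section~\ref{sec:inexact} treats inexact solves and conditioning, and section~\ref{sec:limits} shows why the hypotheses are needed. Section~\ref{sec:discussion} lists what remains open.

\section{The penalty function}
\label{sec:penalty}

Let $M(x)$ be a smooth $m$-by-$n$ matrix function, and let $\sigma,\rho\ge0$. We define
\begin{equation}
\label{eq:phi}
 \phi(x):=f(x)-c(x)^Ty(x)+\tfrac12\rho\norm{c(x)}^2,
 \qquad y:=M(g-\sigma M^Tc).
\end{equation}
Equivalently, $\phi=f-g^Tv+\sigma\norm{v}^2+\frac12\rho\norm{c}^2$ with $v=M^Tc$. Thus $\phi=f$ on the feasible set, and the choice $M=(A^TA)^{-1}A^T$, $\rho=0$ gives \eqref{eq:fletcher}.

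A \emph{pattern} for $c$ is a bipartite graph $\Gamma$ on the variables and constraints in which $j$ is adjacent to $i$ whenever $c_i$ depends on $x_j$. It may contain further edges. We write $N(S)$ for the set of neighbors of $S$, and we measure distances in $\Gamma$. We use the following conditions.

\begin{itemize}
\item[(A1)] The functions $f$ and $c$ are $C^\infty$, and $\Gamma$ has maximum degree at most $\Delta$. A straight-line program of $O(n)$ smooth elementary operations computes $f$, $g$, $c$ and the entries of $A$ in the pattern.
\item[(A2)] For some $\gamma\in(0,1]$, every set $S$ of constraints satisfies $|N(S)|\ge(1+\gamma)|S|$.
\item[(A3)] One of the following holds.
\begin{itemize}
\item[(A3a)] There are $\beta>0$ and $0\le\theta<1$ such that from every subgraph of $\Gamma$ with $k$ vertices one can delete at most $\beta k^\theta$ vertices and leave components of at most $2k/3$ vertices.
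\item[(A3b)] For some integer $\ell\ge1$, every ball of radius $2\ell$ about a constraint contains fewer than $(1+\gamma)^\ell$ constraints.
\end{itemize}
\end{itemize}

Condition (A2) says that there are degrees of freedom everywhere. It holds with $\gamma=1/q$ if every mesh node carries at most $q$ constraints and at least $q+1$ variables adjacent to them, as for $q$ state equations and one distributed control.

Suppose that each node carries boundedly many variables and constraints, and that coupling is confined to neighboring nodes. Then (A3a) holds with $\theta=1/2$ for planar meshes \citep{LT79} and with $\theta=1-1/d$ for well-shaped meshes in $\R^d$ \citep{MTTV98}. Condition (A3b) holds with $\ell=O(\gamma^{-1}\log(2/\gamma))$ if balls of radius $r$ have $O(r^d)$ vertices, as on quasi-uniform meshes. Constants in our bounds may depend on the constants in the assumptions, but not on $n$.

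We obtain $M$ from a fixed sequence of elimination steps.

\begin{definition}[Solver]
A \emph{solver} for $\Gamma$ is a straight-line program with two stages. The first applies additions, subtractions, multiplications and reciprocals to the entries of a matrix $A$ with pattern $\Gamma$. The numbers that it inverts are the \emph{pivots}. The second takes $g\in\R^n$, forms linear combinations with coefficients from the first stage, and returns a vector $Mg\in\R^m$. We require that $MA=I$ whenever no pivot vanishes. The \emph{length} of the solver is its number of operations.
\end{definition}

To make $\phi$ smooth everywhere, fix a $C^\infty$ function $\chi\ge0$ with $\chi(0)>0$ that vanishes outside $(-1,1)$. For $\delta>0$, replace each reciprocal $1/t$ by
\begin{equation}
\label{eq:recip}
 \frac{t}{t^2+\delta^2\chi(t/\delta)},
\end{equation}
which we count as one operation. Applied to $A(x)$, the modified solver defines a matrix $M(x)$ that is $C^\infty$ on $\R^n$. We have $M(x)A(x)=I$ on the open set where all the original pivots exceed $\delta$ in magnitude. With this $M$, we call \eqref{eq:phi} the \emph{penalty function of the solver}.

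Running the second stage backward gives $M^Tc$. Algorithmic differentiation gives a gradient or Hessian product for a constant multiple of the cost of a function value \citep{BS83,GW08}. Under (A1), a solver of length $T$ therefore yields
\begin{equation}
\label{eq:cost}
 \phi(x),\quad \nabla\phi(x),\quad \nabla^2\phi(x)p
 \qquad\text{in $O(n+T)$ operations.}
\end{equation}

\subsection{Notation}

The Lagrangian is $L(x,y)=f(x)-c(x)^Ty$. At a KKT point $x^*$ with multiplier $y^*$ we write $H=\nabla_x^2L(x^*,y^*)$. The \emph{reduced Hessian} is the restriction of the form $H$ to $\ker A(x^*)^T$. We call \eqref{eq:np} \emph{regular} if $A$ has full column rank at every feasible point and the reduced Hessian is nonsingular at every KKT point.

The local minimizers of a regular problem are the KKT points with positive definite reduced Hessian. Its KKT points form a closed set and are isolated by the inverse function theorem, so a compact set contains finitely many. Unmarked norms are Euclidean or spectral.

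\section{Properties of the penalty function}
\label{sec:properties}

\subsection{Optimality conditions}

The penalty parameter has an upper threshold that does not depend on which left inverse is used.

\begin{theorem}[Threshold]
\label{thm:threshold}
Let $x^*$ be a KKT point, and suppose that $MA=I$ near $x^*$. Put $Q=M^TA^T$, with all matrices evaluated at $x^*$. Then $\nabla\phi(x^*)=0$, and for $w=Qp$ and $z=p-w$,
\begin{equation}
\label{eq:hess}
 p^T\nabla^2\phi(x^*)p=z^THz+w^T(2\sigma I-H+\rho AA^T)w .
\end{equation}
If $\sigma>\frac12\lambda_{\max}(H)$ or $\rho>\norm{MHM^T}$, then $\nabla^2\phi(x^*)$ has the same numbers of negative and zero eigenvalues as the reduced Hessian.
\end{theorem}

\begin{proof}
Near $x^*$ we have $Mg=y^*+M\nabla_xL(x,y^*)$, and hence
\[
 \phi=L(x,y^*)-(M^Tc)^T\nabla_xL(x,y^*)+\sigma\norm{M^Tc}^2+\tfrac12\rho\norm{c}^2 .
\]
At $x=x^*+p$, the vectors $c$, $M^Tc$ and $\nabla_xL(x,y^*)$ equal $A^Tp$, $w$ and $Hp$ up to $O(\norm p^2)$. Also $A^Tw=A^Tp$. Therefore
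\[
 \phi(x^*+p)=f(x^*)+\tfrac12p^THp-w^THp+\sigma\norm w^2+\tfrac12\rho\norm{A^Tw}^2+O(\norm p^3).
\]
The identity $p^THp-2w^THp=z^THz-w^THw$ gives \eqref{eq:hess}.

The splitting $p=z+w$ is the direct sum $\R^n=\ker A^T\oplus\operatorname{range}M^T$. The second form in \eqref{eq:hess} is positive definite if $2\sigma>\lambda_{\max}(H)$. For $w=M^Tu$ it is at least $(\rho-\norm{MHM^T})\norm u^2$, so it is positive definite on $\operatorname{range}M^T$ under the other hypothesis too. Sylvester's law of inertia completes the proof.
\end{proof}

\subsection{The quadratic term}

For the converse statements, $M$ still needs to be a left inverse only near the KKT points. This is why the modification \eqref{eq:recip} does no harm.

\begin{theorem}[Exactness on compact sets]
\label{thm:quadratic}
Let \eqref{eq:np} be regular, let $\Sc$ be compact, and suppose that $MA=I$ near every KKT point in $\Sc$. Choose $\zeta>0$ so that $A$ has full column rank on $\Sc_\zeta:=\{x\in\Sc:\norm{c(x)}\le\zeta\}$. For every $\sigma\ge0$ and all sufficiently large $\rho$:
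\begin{enumerate}
\item[(i)] the stationary points of $\phi$ in $\Sc_\zeta$ are the KKT points in $\Sc$;
\item[(ii)] the local minimizers of $\phi$ in $\Sc_\zeta$ are the local minimizers of \eqref{eq:np} in $\Sc$;
\item[(iii)] if $\Sc$ contains feasible points, and the minimizers of $f$ over them are interior to $\Sc$, then these minimizers are the minimizers of $\phi$ over $\Sc$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y=\nabla y$. Both $y$ and $Y$ are bounded on $\Sc$ and independent of $\rho$, and
\begin{equation}
\label{eq:grad}
 \nabla\phi=g-A(y-\rho c)-Yc .
\end{equation}

Proof of (i): KKT points in $\Sc$ are stationary by Theorem~\ref{thm:threshold}. Feasible stationary points are KKT points by \eqref{eq:grad}. Suppose that $x_k\in\Sc_\zeta$ is an infeasible stationary point for $\rho_k\to\infty$. Because $\sigma_{\min}(A)$ is bounded away from zero on $\Sc_\zeta$, \eqref{eq:grad} shows that $\rho_kc(x_k)$ is bounded. Along a subsequence, $x_k$ and $y(x_k)-\rho_kc(x_k)$ converge, and by \eqref{eq:grad} the limits form a KKT pair. Hence $MA=I$ at $x_k$ for large $k$ in this subsequence. Multiplying \eqref{eq:grad} by $M$ gives
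\[
 (\rho_kI+\sigma MM^T-MY)\,c(x_k)=0 .
\]
The matrix is nonsingular for large $k$, which contradicts $c(x_k)\ne0$.

Proof of (ii): Apply (i), and then Theorem~\ref{thm:threshold} at each of the finitely many KKT points in $\Sc$.

Proof of (iii): Let $f^*$ be the least feasible value in $\Sc$. Suppose that $x_k$ is an infeasible minimizer of $\phi$ over $\Sc$ for $\rho_k\to\infty$. The inequality $\phi(x_k)\le f^*$ implies that every limit point is feasible with value $f^*$. For large $k$, therefore, $x_k$ is interior to $\Sc$, stationary, and in $\Sc_\zeta$. This contradicts (i). So all minimizers are feasible for large $\rho$, and $\phi=f$ at feasible points.
\end{proof}

\subsection{Generic exactness}

We call the penalty function of a solver \emph{exact} for a problem if the problem is regular and, for every compact $\Sc$ and all sufficiently small $\delta$, the conclusions of Theorems~\ref{thm:threshold} and~\ref{thm:quadratic} hold on $\Sc$. For a regular problem it suffices that no pivot vanish at any KKT point. The next lemma adds this requirement to the usual argument for generic regularity \citep{SR79}.

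\begin{lemma}
\label{lem:generic}
Let $f(x)$ and $c(x,e)$ be $C^\infty$, where the parameter vector $e$ may be absent. Suppose that no pivot of a given solver vanishes on $\nabla_xc(x,e)$, for almost every $(x,e)$. Then for almost every $(a,b,e)$ its penalty function is exact for
\begin{equation}
\label{eq:perturbed}
 \minimize_x\ f(x)+a^Tx\quad\text{subject to}\quad c(x,e)-b=0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $A=\nabla_xc$. Sard's theorem for $(x,e)\mapsto(c(x,e),e)$ shows that, for almost every $(b,e)$, the matrix $A$ has full column rank on the feasible set. The KKT pairs of \eqref{eq:perturbed} are given by the preimages of $(a,b,e)$ under
\begin{equation}
\label{eq:psi}
 \Psi(x,y,e):=\bigl(A(x,e)y-g(x),\ c(x,e),\ e\bigr).
\end{equation}
This is a smooth map between spaces of equal dimension. Its critical values form a null set. At a regular point of $\Psi$ the KKT matrix is nonsingular, and hence so is the reduced Hessian. Finally, $\Psi$ is locally Lipschitz, so it maps the null set of triples with a vanishing pivot to a null set.
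\end{proof}

It remains to construct short solvers.

\section{Evaluating the penalty function on general meshes}
\label{sec:mesh}

A \emph{triangular basis} of $\Gamma$ is a partition of the constraints into $S_1,\dots,S_K$, together with disjoint sets of variables $J_1,\dots,J_K$, such that $J_k$ is perfectly matched to $S_k$ and
\begin{equation}
\label{eq:tri}
 N(J_k)\subseteq S_1\cup\dots\cup S_k .
\end{equation}
The rows of $A$ indexed by the $J_k$ then form a square block lower triangular matrix.

We choose the blocks in order. At any stage let $C$ be the set of constraints not yet chosen, and put $N_C(J)=N(J)\cap C$. By \eqref{eq:tri}, no variable chosen so far occurs in a constraint of $C$. Thus \emph{the remaining constraints have lost none of their variables}, and (A2) is available with the same $\gamma$ at every stage. Any nonempty $J$ that is perfectly matched to $N_C(J)$ can serve as the next block.

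\subsection{Patterns with small separators}

\begin{lemma}
\label{lem:separator}
If $\Gamma$ has maximum degree $\Delta$ and satisfies (A2) and (A3a), then it has a triangular basis whose blocks have order at most
\[
 r:=1+\bigl\lfloor(3\Delta\beta'/\gamma)^{1/(1-\theta)}\bigr\rfloor,
 \qquad \beta':=\frac{\beta}{1-(2/3)^{1-\theta}} .
\]
The basis can be found in $O(n)$ operations.
\end{lemma}

\begin{proof}
Suppose that $C\ne\emptyset$. Let $\Gamma'$ be the subgraph induced on $C\cup N(C)$, and let $k$ be its number of vertices. By (A2),
\begin{equation}
\label{eq:excess}
 |N(C)|-|C|\ge\frac{\gamma k}{2+\gamma}\ge\frac{\gamma k}{3}.
\end{equation}

As in \citet{LT80}, apply (A3a) to every component with more than $r$ vertices until none is left. When a component with $k'$ vertices is split, charge $\beta(k')^{\theta-1}$ to each of its vertices. The split components that contain a given vertex have, from last to first, more than $r,\frac32r,(\frac32)^2r,\dots$ vertices. The set $X$ of deleted vertices therefore satisfies
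\[
 |X|\le\beta'r^{\theta-1}k<\frac{\gamma k}{3\Delta}.
\]

For each component $D$ of $\Gamma'-X$, let $J_D$ consist of its variables that have no neighbor in $X$. Then $N_C(J_D)\subseteq D$. At most $\Delta|X|$ variables lie in $X$ or have a neighbor there. By \eqref{eq:excess},
\[
 \sum_D|J_D|\ge|N(C)|-\Delta|X|>|C|\ge\sum_D|N_C(J_D)| .
\]
Call a nonempty set $J\subseteq N(C)$ \emph{tight} if $|N_C(J)|\le|J|$. We have shown that some $J_D$ is tight. Choose a minimal tight subset $J$ of it, so that $|J|\le r$.

If $|J|=1$, then $|N_C(J)|=1$ because $J\subseteq N(C)$. Otherwise every nonempty proper subset $J'$ of $J$ has $|N_C(J')|\ge|J'|+1$. Taking $|J'|=|J|-1$ gives $|N_C(J)|=|J|$. In both cases Hall's theorem matches $J$ perfectly to $N_C(J)$. We take this as the next block and repeat.

For the operation count, call two variables linked if they share a constraint in $\Gamma$. A minimal tight set is connected under this relation, since otherwise one of its components would be tight. Each variable lies in boundedly many connected sets of at most $r$ variables. Keep a list of those that are currently tight. Removing a constraint from $C$ changes the status of boundedly many of them, so each block is found in $O(1)$ operations.
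\end{proof}

\subsection{Patterns of slow growth}

Under (A3b) a block can be placed around any prescribed constraint. Many blocks can then be chosen at once, which keeps chains of dependence short.

\begin{lemma}
\label{lem:growth}
Let $\Gamma$ have maximum degree $\Delta$ and satisfy (A2) and (A3b). Let $K_0$ be the largest number of constraints within distance $4\ell$ of a constraint. Then $\Gamma$ has a triangular basis whose blocks fall into at most $K_0$ rounds, such that for each block $(J,S)$:
\begin{enumerate}
\item[(i)] $J$ and $N(J)$ lie in a common ball of radius $2\ell$;
\item[(ii)] every constraint in $N(J)\setminus S$ belongs to an earlier round.
\end{enumerate}
The basis can be found in $O(n)$ operations.
\end{lemma}

\begin{proof}
Fix $i\in C$, and let $U$ be the set of variables within distance $2\ell-1$ of $i$. Take a maximum matching between $U$ and $N_C(U)$. As in \citet{DM58}, let $Z\subseteq N_C(U)$ consist of the unmatched constraints and those reachable from them by alternating paths. There is no augmenting path, so
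\begin{equation}
\label{eq:dm}
 \text{every variable in $U$ adjacent to $Z$ is matched to a constraint in $Z$.}
\end{equation}

Let $Z_k$ be the part of $Z$ within distance $2k$ of $i$. For $k<\ell$ we have $N(Z_k)\subseteq U$, and by \eqref{eq:dm} the matching maps $N(Z_k)$ injectively into $Z_{k+1}$. Thus (A2) gives $|Z_{k+1}|\ge(1+\gamma)|Z_k|$. If $i\in Z$, then $|Z_\ell|\ge(1+\gamma)^\ell$, which contradicts (A3b).

Hence $S:=N_C(U)\setminus Z$ contains $i$. Its constraints are all matched; let $J$ be the set of their partners. By \eqref{eq:dm}, no variable in $J$ is adjacent to $Z$. So $N_C(J)=S$, and $(J,S)$ is an admissible block that satisfies (i).

Color the constraints greedily with $K_0$ colors, so that distinct constraints of one color are more than $4\ell$ apart. In round $k$, construct a block for each remaining constraint of color $k$, using the set $C$ from the start of the round. These blocks lie in disjoint balls. They can therefore all be chosen, and they satisfy (ii). After the last round $C$ is empty. Each matching problem has bounded size, which gives the operation count.
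\end{proof}

\subsection{Cost and locality}

Call a function \emph{local} if it is a sum of terms, each depending only on data indexed by a set of bounded diameter in $\Gamma$.

\begin{theorem}[Linear cost]
\label{thm:main}
Assume (A1), (A2) and (A3). A solver of length $O(n)$ can be constructed from $\Gamma$ alone in $O(n)$ operations, with the following properties. Let $\phi$ be its penalty function for
\begin{equation}
\label{eq:npE}
 \minimize_x\ f(x)+a^Tx\quad\text{subject to}\quad c(x)+E^Tx-b=0,
\end{equation}
where $E$ is an $n$-by-$m$ matrix with pattern $\Gamma$.
\begin{enumerate}
\item[(i)] For every $(a,b,E)$, the function $\phi$ is $C^\infty$ on $\R^n$, and $\phi(x)$, $\nabla\phi(x)$ and $\nabla^2\phi(x)p$ cost $O(n)$ operations.
\item[(ii)] For almost every $(a,b,E)$, the function $\phi$ is exact.
\item[(iii)] Under (A3b), $M_{ij}=0$ whenever $i$ and $j$ are more than $4\ell K_0$ apart. If $f$ is also local, then $\phi$ is local and $\nabla^2\phi$ has $O(1)$ nonzeros in each row.
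\end{enumerate}
\end{theorem}

\begin{proof}
Take the basis of Lemma~\ref{lem:growth} under (A3b), and that of Lemma~\ref{lem:separator} otherwise. The solver finds $y$ from the equations $(Ay)_j=g_j$, $j\in J_1\cup\dots\cup J_K$, by block forward substitution. It orders each diagonal block so that the matched entries are on the diagonal, and applies Gaussian elimination without interchanges. The blocks have bounded order, so the length is $O(n)$. If no pivot vanishes, the selected equations have a unique solution, and so $MA=I$. Part (i) now follows from \eqref{eq:cost}.

The pivots are rational functions of the entries of $A$. They all equal one for the matrix with ones in the matched positions and zeros elsewhere. Hence none vanishes outside a null set of matrices with pattern $\Gamma$. For each $x$, the Jacobian $A(x)+E$ avoids this set for almost every $E$. Fubini's theorem and Lemma~\ref{lem:generic} give (ii).

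For (iii), let $i$ belong to a block $(J,S)$ of round $k$. By Lemma~\ref{lem:growth}, the solver computes $y_i$ from the rows of $A$ and entries of $g$ indexed by $J$, and from components of $y$ found in earlier rounds. All these indices are within distance $4\ell$ of $i$. By induction, $y_i$ depends only on rows of $A$ and entries of $g$ within distance $4\ell k$. Row $j$ of $A(x)$ depends only on variables within distance two of $j$. The penalty terms
\[
 -\sum_ic_i\,(Mg)_i+\sigma\sum_j(M^Tc)_j^2+\tfrac12\rho\sum_ic_i^2
\]
are therefore local if $f$ is. Balls of bounded radius have bounded size, which bounds the number of nonzeros in each row of the Hessian.
\end{proof}

Part (iii) also applies to null-space methods. Where $MA=I$, the columns of $I-M^TA^T$ indexed by the nonbasic variables form a basis of $\ker A^T$: they lie in that space, and their nonbasic rows form an identity matrix. This basis has $O(1)$ nonzeros in each row and column. If $f$ is local, the reduced Hessian in this basis is therefore sparse.

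\section{Evaluating the penalty function on uniform grids}
\label{sec:grid}

The Jacobian of a discretized PDE can have identities among its entries, such as conservation laws, that make small blocks singular at every $x$. The perturbation $E$ destroys those identities. We now give a construction that leaves the Jacobian unchanged.

Let $\Omega=\{0,\dots,n_0-1\}^d$ with $d\in\{2,3\}$, and suppose that there are $q$ constraints at each node. Identify a row of $A$ with a row of $q$ polynomials in $t=(t_1,\dots,t_d)$, in which the entries at node $i$ are the coefficients of $t^i$. Fix an integer $s\ge1$. A \emph{window} is a set $j+\{0,\dots,s\}^d$ contained in $\Omega$. We replace (A2) and (A3) by one condition.

\begin{itemize}
\item[(A4)] The function $c$ is real analytic. Each window has $q+1$ variables of its own, adjacent only to constraints in that window. At some point $x_0$, the matrix $A(x_0)$ has full column rank, and the rows belonging to window $j$ form $t^j\,\Pi(t)$ for one $(q+1)$-by-$q$ polynomial matrix $\Pi$. The maximal minors of $\Pi$ have no nonconstant common factor, and for each $k$ one of them has degree $qs$ in $t_k$.
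\end{itemize}

There may be further variables, for example on the boundary. The point $x_0$ need not be feasible or close to a solution. For $q=1$, the condition says that the state and control stencils are coprime and together span the width of the window. Coprimality is a controllability condition on the linearized equations; compare \citet{RW91}. Appendix~\ref{app:examples} verifies (A4) for the inverse Poisson and Poisson--Boltzmann constraints of \citet{EFOS20}.

For a box $B\subseteq\Omega$, let $\nu(B)$ be $q|B|$ minus the rank of the rows of $A(x_0)$ that belong to windows inside $B$. It counts the multipliers that these rows leave undetermined. For a square system this count would be at least proportional to the surface of $B$. The control reduces it by one further dimension.

\begin{lemma}
\label{lem:nullity}
Assume (A4), and let $B$ have sides of $r_1,\dots,r_d\ge(q+1)s$ nodes. Then $\nu(B)=q(q+1)s^2$ if $d=2$, and $\nu(B)\le q(q+1)s^2(r_1+r_2+r_3)$ if $d=3$.
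\end{lemma}

\begin{proof}
Translate $B$ to the origin and put $F(\tau)=\prod_k(r_k-\tau)$. The box contains $F(s)$ windows, which give $(q+1)F(s)$ rows. A linear dependence among these rows is a polynomial vector $\alpha$ with $\alpha^T\Pi=0$ and degree less than $r_k-s$ in each $t_k$.

Over the field of rational functions $\Pi$ has rank $q$, and its left null space is spanned by the vector $\mu$ of signed maximal minors. So $\alpha=\lambda\mu$ for a rational function $\lambda$. In lowest terms, the denominator of $\lambda$ divides every minor, and hence $\lambda$ is a polynomial. The largest degree in $t_k$ among the minors is $qs$. The restriction on $\alpha$ therefore says that $\lambda$ has degree less than $r_k-(q+1)s$ in each $t_k$. The dependences form a space of dimension $F((q+1)s)$, and
\[
 \nu(B)=qF(0)-(q+1)F(s)+F((q+1)s).
\]
The constant and linear terms of $F$ cancel in this expression. The quadratic term contributes $q(q+1)s^2$ times its coefficient. For $d=3$, the cubic term contributes a negative amount.
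\end{proof}

\begin{theorem}[Unperturbed Jacobians]
\label{thm:grid}
Assume (A1) and (A4). There is a solver of length $O(n)$ if $d=2$, and $O(n\log n)$ if $d=3$. The same bounds hold for the value, gradient and Hessian products of its penalty function. For almost every $(a,b)$, this function is exact for minimizing $f(x)+a^Tx$ subject to $c(x)-b=0$.
\end{theorem}

The rows and pivots of the solver are selected once, by Gaussian elimination at $x_0$. That selection is not included in the bounds.

\begin{proof}
We may assume that $n_0\ge(q+1)s$. Halve all sides of $\Omega$ recursively, until they lie between $(q+1)s$ and $2(q+1)s$. This gives a tree with $O(n_0^d2^{-dh})$ boxes at height $h$, each with sides $O(2^h)$. By Lemma~\ref{lem:nullity}, these boxes have $\nu(B)=O(\nu_h)$, where $\nu_h:=2^{(d-2)h}$.

\emph{Choice of rows.} For each box $B$ other than the root, choose a basis $I_B$ among the rows of $A(x_0)$ that belong to windows in $B$. The bases of the children of $B$ have disjoint supports, so we may require $I_B$ to contain their union. At the root, extend the union to a basis of all the rows of $A(x_0)$, which has $m$ elements. Call the rows of $I_B$ that come from no child the \emph{new rows} of $B$.

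\emph{Elimination.} We solve $(Ay)_j=g_j$ for $j\in I_\Omega$, working up from the leaves. Each box $B$ has index sets $F_B\subseteq G_B$. For a leaf, $G_B$ consists of all its constraints. Otherwise $G_B$ is the union of the sets $F_{B'}$ of its children. We maintain the property that the equations in $I_B$ are equivalent to relations
\begin{equation}
\label{eq:transfer}
 y_{G_{B'}}=T_{B'}\,y_{F_{B'}}+u_{B'}
 \qquad\text{for $B'=B$ and all its descendants,}
\end{equation}
in which $y_{F_B}$ is free. Here $T_{B'}$ depends only on $A$, and $u_{B'}$ is linear in $g$.

To process $B$, take each new row. It involves at most $\Delta$ unknowns $y_i$, all in $B$. Express each of them in terms of $y_{G_B}$ by applying \eqref{eq:transfer} along the path from its leaf to $B$. The new rows thus become a dense system in $y_{G_B}$.

At $x_0$ this system has full row rank. Otherwise a nontrivial combination of the new rows would vanish on the null space of the children's rows and so lie in their span, contrary to the independence of $I_B$. Fix a pivot sequence for which Gaussian elimination succeeds at $x_0$, and let $F_B$ index the nonpivot unknowns. The elimination gives \eqref{eq:transfer} for $B$ whenever no pivot vanishes. We have $|F_B|=q|B|-|I_B|$, which equals $\nu(B)$ below the root and zero at the root. A final pass through \eqref{eq:transfer}, from the root down, returns the unique solution $y$. Hence $MA=I$.

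\emph{Length.} A box at height $h$ has $|G_B|=O(\nu_h)$, and so it has $O(\nu_h)$ new rows. Substitution for one unknown takes one vector--matrix product at each lower level. The work at the box is therefore
\[
 O\Bigl(\nu_h\sum_{h'\le h}\nu_{h'}^2+\nu_h^3\Bigr),
\]
which is $O(h+1)$ for $d=2$ and $O(8^h)$ for $d=3$. Summing over the tree gives $O\bigl(n_0^2\sum_h(h+1)4^{-h}\bigr)=O(m)$ and $O(m\log m)$, respectively. Since $m\le n$, the bounds on the cost follow from \eqref{eq:cost}.

\emph{Exactness.} By induction along the program, each pivot is a quotient of analytic functions of $x$ that are both nonzero at $x_0$. The zeros of such functions form null sets. Lemma~\ref{lem:generic} applies with no parameter $e$.
\end{proof}

\section{Inexact solves and conditioning}
\label{sec:inexact}

The projector $Q$ in Theorem~\ref{thm:threshold} is oblique, while Fletcher's function has the orthogonal projector $P=A(A^TA)^{-1}A^T$. If $\norm Q$ is large, then $\nabla^2\phi$ can be much worse conditioned than Fletcher's Hessian. An approximate least-squares solve reduces the difference without affecting exactness.

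\begin{proposition}
\label{prop:inexact}
Let $W(x)$ be any smooth $m$-by-$m$ matrix function, and put
\[
 \widehat M:=M+WA^T(I-AM).
\]
Then $\widehat MA=I$ wherever $MA=I$, so Theorems~\ref{thm:threshold} and~\ref{thm:quadratic} apply to $\widehat M$ whenever they apply to $M$. At a KKT point as in Theorem~\ref{thm:threshold}, put $\eta=\norm{P-AWA^T}\,\norm{Q-P}$. For $\rho=0$, the Hessian of the penalty function defined by $\widehat M$ differs in norm from that of \eqref{eq:fletcher} by at most $2\eta\bigl(\norm H+\sigma(2+\eta)\bigr)$.
\end{proposition}

\begin{proof}
The first claim follows from $(I-AM)A=0$. Using $PA=A$ and $A^TP=A^T$, we obtain
\[
 A\widehat M-P=(P-AWA^T)(AM-P).
\]
Thus $\widehat Q=(A\widehat M)^T$ satisfies $\norm{\widehat Q-P}\le\eta$. By \eqref{eq:hess}, the Hessian is $H-\widehat Q^TH-H\widehat Q+2\sigma\widehat Q^T\widehat Q$. Fletcher's Hessian is the same expression with $P$ in place of $\widehat Q$.
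\end{proof}

For example, $W$ may represent $k$ steps of a stationary iteration for $A^TA$ with a preconditioner that is smooth in $x$. The resulting penalty function is smooth and exact for every $k$, so no tolerance has to be tightened near the solution. If the iteration contracts at a fixed rate, then $O(1+\log\norm Q)$ steps bring $\eta$ below any fixed constant.

The size of $Q$ depends on the pivots. The following quantitative form of Theorem~\ref{thm:main}(ii) is proved in Appendix~\ref{app:pivots}.

\begin{proposition}
\label{prop:pivots}
In Theorem~\ref{thm:main}, let the entries of $a$, $b$ and $E$ (within the pattern) be independent Gaussians with mean zero and variance $\epsilon^2$. For $\Lambda\ge1$, let $\mathcal K$ be the number of KKT pairs of \eqref{eq:npE} with $\norm x_\infty,\norm y_\infty\le\Lambda$. Let $\mathcal K_\delta$ be the number of these at which some pivot has magnitude at most $\delta$. Then, for an absolute constant $C_0$,
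\[
 \mathbb E\,\mathcal K_\delta\le\frac{C_0\,m\Lambda\delta}{\epsilon}\ \mathbb E\,\mathcal K .
\]
\end{proposition}

Under (A3b), each entry of $M$ comes from boundedly many operations, and $M$ has boundedly many nonzeros in each row and column. If all pivots exceed $\delta$ in magnitude, then $\norm Q$ is bounded by a fixed polynomial in $1/\delta$ and the norm of the Jacobian. With $\delta=\epsilon/(m^2\Lambda)$, the KKT pairs that violate this condition on the pivots make up a fraction $O(1/m)$ of $\mathbb E\,\mathcal K$. At the others, a logarithmic number of contracting steps suffices in Proposition~\ref{prop:inexact}.

\section{The role of the assumptions}
\label{sec:limits}

Every smooth exact penalty formula computes the multipliers, whether or not it has the form \eqref{eq:phi}. To make this precise, fix a matrix $A$ of full column rank with pattern $\Gamma$, and consider
\begin{equation}
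\label{eq:qp}
 \minimize_x\ \tfrac12\norm x^2+a^Tx\quad\text{subject to}\quad A^Tx-b=0 .
\end{equation}
Its solution $x(a,b)$ and multiplier $y(a,b)$ are linear in $(a,b)$.

\begin{theorem}[Necessity]
\label{thm:necessary}
Let $\Phi(x,a,b)$ be differentiable. Suppose that, for all $(a,b)$ in a nonempty open set, $x(a,b)$ is a stationary point of $\Phi(\cdot,a,b)$ at which $\Phi$ equals the optimal value of \eqref{eq:qp}. Then for each such $(a,b)$ and all sufficiently small $w$,
\begin{equation}
\label{eq:recover}
 w=\nabla_b\Phi\bigl(x(a,b),\,a+Aw,\,b\bigr)-y(a,b).
\end{equation}
Suppose also that $\Phi$ is a sum of terms, each depending only on components of $x$, $a$ and $b$ indexed by a set of diameter at most $r$. Then $A$ has a left inverse $M$ with $M_{ij}=0$ whenever $i$ and $j$ are more than $r$ apart.
\end{theorem}

\begin{proof}
The gradient of the optimal value with respect to $b$ is $y(a,b)$. The chain rule and stationarity give $\nabla_b\Phi(x(a,b),a,b)=y(a,b)$. Replacing $a$ by $a+Aw$ leaves the solution unchanged and adds $w$ to the multiplier. This proves \eqref{eq:recover}.

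Under the second hypothesis, $\partial\Phi/\partial b_i$ depends only on components within distance $r$ of $i$. By \eqref{eq:recover} and scaling, $w_i=0$ whenever $(Aw)_j=0$ for all $j$ within that distance. Hence $e_i^T$ is a linear combination of the corresponding rows of $A$. Its coefficients form row $i$ of $M$.
\end{proof}

\paragraph{The growth condition.}
Let the constraints be the nodes of a complete binary tree of height $h$. Give each node two variables of its own, and share one of them with each of its children, if it has any. Then $\Delta=3$, and (A2) holds with $\gamma=1$. For every $\ell$, a ball of radius $2\ell$ about a constraint contains at most $1+3(2^\ell-1)<3(1+\gamma)^\ell$ constraints.

Let $A$ be any matrix whose entries in this pattern are all nonzero. It has full column rank, because one variable of each node gives a triangular submatrix. Set $w=1$ at the root. Working downward, choose $w$ at each child so that $(Aw)_j=0$ for the variable $j$ shared with its parent. Then $Aw$ vanishes within distance $2h$ of the root, and Theorem~\ref{thm:necessary} forces $r>2h$. So no local exact penalty function exists for this family, and (A3b) cannot be relaxed by a factor of three.

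\paragraph{The surplus.}
The same construction on a path, with one variable at each node, has linear growth and satisfies the inequality in (A2) with $\gamma=0$. It forces $r$ to be of order $n$.

\paragraph{The separators.}
Take a graph of bounded degree in which every set $U$ of at most half the nodes has at least $\kappa|U|$ neighbors outside $U$. Place $q>1/\kappa$ constraints and $q+1$ variables at each node. Join each constraint to all variables at its own and adjacent nodes, so that (A2) holds. If the variables of $J_1$ occupy such a set $U$, then $|N(J_1)|\ge q(1+\kappa)|U|>|J_1|$, contrary to \eqref{eq:tri}. The first block of every triangular basis therefore meets more than half the nodes.

\paragraph{Genericity.}
Let $A$ consist of two copies of a nonsingular mesh matrix $A_0$, one above the other. Then (A2) holds with $\gamma=1$. By \eqref{eq:recover} and algorithmic differentiation, a program of length $T$ for $\Phi$ gives one of length $O(n+T)$ that recovers small $w$ from $A_0w$. A version of Theorem~\ref{thm:main} with no exceptional set would thus solve every nonsingular square mesh system in a linear number of operations.

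\section{Discussion and concluding remarks}
\label{sec:discussion}

For generic mesh problems with degrees of freedom everywhere, a smooth exact penalty function costs only a constant multiple of the problem functions. On meshes of polynomial growth it also keeps their sparsity. Incomplete factorizations, which \citet{EFOS20} could not apply to the Hessian of Fletcher's function, then become available. For these problems the least-squares solve improves conditioning but is not needed for exactness.

Several questions remain. We have not bounded the number of iterations needed to minimize $\phi$, and we do not claim that a Newton system can be solved in linear time. We have neither analyzed rounding errors nor run experiments. The constants are large when $\gamma$ is small, and the search in Lemma~\ref{lem:separator} has a constant that is exponential in the block size. An implementation would more likely use graph partitioning together with numerical pivoting. Our polynomial bound on $\norm Q$ covers only (A3b), and a counterpart for Theorem~\ref{thm:grid} would be useful. Boundary control violates (A2) with fixed $\gamma$, and so may problems with many active bounds.

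\appendix
\section{Technical details}

\subsection{Two PDE constraints that satisfy (A4)}
\label{app:examples}

Divide a square into equal cells, and cut each cell along the same diagonal. Let $\psi_i$ be the piecewise linear nodal functions, and let $\Omega$ index the interior nodes. The state $u$ vanishes on the boundary, the control $z$ is piecewise linear, and integrals are exact. We take $q=1$ and $s=2$. The variables of a window are the values of $u$ and $z$ at its center.

The stencil of the stiffness matrix is
\[
 p_0(t)=4t_1t_2-t_1^2t_2-t_1t_2^2-t_1-t_2 .
\]
As a quadratic in $t_1$ it has coprime coefficients. Its discriminant $(t_2-1)^2(t_2^2-6t_2+1)$ is not a square, so $p_0$ is irreducible. A polynomial of degree at most two in each variable is therefore either a constant multiple of $p_0$ or coprime to it.

\emph{Inverse Poisson.} Up to a constant, $c_i=\int z\,\nabla u\cdot\nabla\psi_i$. Let $x_0$ have $z=1$, and let $u$ equal the first spatial coordinate at the interior nodes. The rows for $u$ form the stiffness matrix, so $A(x_0)$ has full column rank. Their stencil $p_0$ has degree two in each variable.

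If $j$ is the center of a window, the row for $z_j$ has entries $\int\psi_j\,\partial_1\psi_i$. This stencil is nonzero, because applying it to the first coordinate gives $\int\psi_j>0$. Its central entry is zero, so it is not a multiple of $p_0$. Thus (A4) holds.

In this example, $A(x)$ maps the vector of ones to a vector supported near the boundary, for every $x$. So $A(x)$ has no local left inverse, although Theorem~\ref{thm:grid} gives one of linear cost for almost every $x$.

\emph{Poisson--Boltzmann.} Up to a constant, $c_i=\int\nabla u\cdot\nabla\psi_i+(\sinh u-z)\psi_i$. At $u=0$ the two stencils are $p_0+p_1$ and $-p_1$, where $p_1$ is the stencil of the mass matrix. The polynomial $p_1$ has degree two in each variable and nonnegative coefficients, so it is coprime to $p_0$ and hence to $p_0+p_1$. The rows for $u$ form a positive definite matrix. Thus (A4) holds.

\subsection{Proof of Proposition~\ref{prop:pivots}}
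\label{app:pivots}

Let $\pi$ be the density of $(a,b,E)$. For \eqref{eq:npE}, the map \eqref{eq:psi} is
\[
 \Psi(x,y,E)=\bigl((A(x)+E)y-g(x),\ c(x)+E^Tx,\ E\bigr).
\]
By the area formula, the expected number of KKT pairs with $(x,y,E)$ in a Borel set is the integral over that set of $|\det D\Psi|\,(\pi\circ\Psi)$.

There are $m$ pivots, one for each matched pair $(j,i)$. Fix such a pair, fix $x$ and $y$ with $\norm x_\infty,\norm y_\infty\le\Lambda$, and fix all entries of $E$ except $t=E_{ji}$. The earlier pivots of the block do not depend on $t$, and they are nonzero for almost every choice of the fixed quantities. The pivot for $(j,i)$ then equals $t$ plus a constant.

The entry $t$ occurs twice in the KKT matrix, so $\det D\Psi$ is a polynomial $\lambda(t)$ of degree at most two. Only the components $a_j$, $b_i$ and $E_{ji}$ of $\Psi$ depend on $t$, with slopes $y_i$, $x_j$ and $1$. Thus $\pi\circ\Psi$ is proportional to a Gaussian density in $t$ with standard deviation
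\[
 \tau=\frac{\epsilon}{(1+x_j^2+y_i^2)^{1/2}}\ge\frac{\epsilon}{\sqrt3\,\Lambda}.
\]

On the three-dimensional space of polynomials of degree at most two, all norms are equivalent. Hence there is an absolute constant $C_1$ with
\[
 \sup_t|\lambda(t)|e^{-t^2/2}\le C_1\int|\lambda(t)|e^{-t^2/2}\,dt
\]
for all such $\lambda$. After an affine change of variable, it follows that an interval of length $2\delta$ carries at most the fraction $2C_1\delta/\tau$ of the integral in $t$. Integrating over the fixed quantities and summing over the pivots proves the claim with $C_0=2\sqrt3\,C_1$. \qed

\end{document}
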